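\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\val}{\mathrm{val}}

\title{The Price of a Computable Certificate\\ for Calibrated Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A biased simulator can be corrected with few real measurements if its bias is smooth over a similarity graph on the edges. The known computable certificate for the resulting route adds error radii edge by edge, and so discards the correlations that smoothing creates. We ask how much every polynomial-time method must discard. On acyclic networks whose routes have at most $\ell$ edges, we give a polynomial-time certificate within a factor $O(\ell^{1/4})$ of the exact one. It yields a cold-start algorithm whose leading term is $O(\ell^{1/2})$ times the instance-optimal number of measurements, evaluated at a smoothness bound inflated by $O(\ell^{1/4})$. Under the randomized Exponential Time Hypothesis, all three exponents are optimal and the last two cannot be traded against each other, even when similarity just means sharing an endpoint. With unlimited computation all three factors are constants. On street grids, our algorithms lose only polylogarithmic factors.
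\end{abstract}

\section{Introduction}

A planner who routes vehicles with a digital twin has to decide when to stop collecting field data. A good estimate of the edge costs does not settle this. She needs a \emph{certificate}: evidence that no cost vector consistent with the data makes another route appreciably better. Any conservatism in the certificate is paid for in measurements.

Matsypura, Pan and Wang \cite{mpw} study this problem when the simulator's bias has bounded Laplacian energy on an edge-similarity graph. They calibrate the simulator by Laplacian-regularized least squares and certify a route by summing edgewise confidence radii. That certificate reduces to shortest-path computations, but it ignores how calibration errors on different edges are related. For example, an unknown common shift widens every radius, although it cannot reorder routes with equally many edges. An exact certificate would use the whole confidence ellipsoid, at the cost of maximizing a convex function over exponentially many routes.

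This paper asks how much real data the planner must spend \emph{because her certificate has to be computable}. Without a similarity graph, efficient algorithms attain the optimal leading term \cite{chen,tzeng}. We show that smoothness changes this, and we determine the price in terms of the maximum number $\ell$ of edges on a route.

Our algorithm writes the difference between two routes as a sum of elementary detours, of which there are only polynomially many. Either a route can be assembled from large detours, or a single detour points toward a dangerous competitor. This gives a certificate with slack $O(\ell^{1/4})$ (Theorem~\ref{thm:cert}), whereas summing radii has unbounded slack, and slack of order $\ell^{1/2}$ even for independent errors. The exponent $1/4$ is optimal under the Exponential Time Hypothesis (Theorem~\ref{thm:hard}). On street grids, detours of the same scale are nearly orthogonal, and the slack falls to $O(\log^{3/2}\ell)$ wherever the measurements were taken (Theorem~\ref{thm:street}).

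We then turn to the cold-start problem and allow arbitrary sampling and stopping rules. Let $T^\star(\mu,B)\log(1/\delta)$ be the information-theoretic cost of identifying the best route under true costs $\mu$ and smoothness bound $B$. Under the randomized version of the hypothesis, a polynomial-time learner with leading term
\[
C\ell^{x}\,T^\star(\mu,\,C\ell^{y}B)\,\log(1/\delta)
\]
exists if and only if $x\ge 1/2$ and $y\ge 1/4$ (Theorems~\ref{thm:learn} and~\ref{thm:price}).

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:cert} and~\ref{sec:active} treat certification and active learning. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Learning with Graph Smoothness}

The model and the estimator are those of \cite{mpw}. Laplacian confidence ellipsoids appear in spectral bandits \cite{valko}, and Koc\'ak and Garivier \cite{kocak} obtain instance-optimal best-arm identification under a Laplacian constraint. There the candidate answers are listed explicitly, so each can be checked in turn. Our question arises because routes cannot be listed.

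\subsection{Combinatorial Pure Exploration}

For unconstrained edge means, Chen et al.\ \cite{chen} give nearly optimal algorithms that are efficient for paths, and Tzeng et al.\ \cite{tzeng} attain the optimal leading term in polynomial time with semi-bandit feedback. Our lower bound shows that such guarantees do not survive one convex smoothness constraint. Katz-Samuels et al.\ \cite{katz} gain efficiency by working with a Gaussian width, which can exceed the largest standard deviation by a factor $\sqrt{\log|\cP|}$ for a family $\cP$ of routes. This factor has order $\sqrt\ell$ already on a grid. Kuroki et al.\ \cite{kuroki} use approximate maximization over confidence ellipsoids for subsets of fixed size. Our learner takes its guess-then-verify structure from Karnin \cite{karnin}, and its use of approximate separation to compute a design from \cite{chen}.

\subsection{Robust and Quadratic Optimization}

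Chassein and Goerigk \cite{chassein} prove NP-hardness of exact regret problems for shortest paths under ellipsoidal uncertainty. We determine the approximation exponent, and our hard ellipsoids come from the network's own adjacency. One step of our algorithm, optimizing the correlation with a single vector, is the best-column idea used for sparse PCA \cite{chan}. Splitting a path at its midpoint is also classical \cite{chekuri}. We apply the first idea to detours instead of edges, which copes with cancellation between routes and with the constraint that the chosen edges form a path. Our lower bounds start from the constraint satisfaction hardness of Dinur and Manurangsi \cite{dm}.

\section{Problem Setup}\label{sec:setup}

\subsection{Network, Simulator and Similarity}

Let $G=(V,E)$ be a directed acyclic graph with $m$ edges, source $s$ and sink $t$. A \emph{route} is an $s$--$t$ path. The set $\cP$ of routes has at least two elements, each with at most $\ell$ edges. We write $\one_Q\in\mathbb R^E$ for the incidence vector of a path $Q$, and $\|u\|_A^2=u^\top Au$.

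The simulator means $\mu'$ are known. A symmetric nonnegative similarity matrix $W$ on $E$ has Laplacian $L$, so that $\|u\|_L^2=\sum_{\{e,f\}}W_{ef}(u_e-u_f)^2$. The true means $\mu$ lie in
\[
\Theta_B=\{\nu\in\mathbb R^E:\ \|\nu-\mu'\|_L\le B\}
\]
for a known $B>0$. Measuring $e$ returns an independent $\mathcal N(\mu_e,\sigma_e^2)$ sample, with $\sigma_e>0$ known. The \emph{1-hop similarity} of \cite{mpw} has $W_{ef}=1$ if distinct edges $e,f$ share an endpoint, and $W_{ef}=0$ otherwise. Numerical inputs, including $B^2$ and $\sigma_e^2$, are rational.

\subsection{The Confidence Ellipsoid}

Suppose edge $e$ has $n_e\ge0$ samples with mean $\bar c_e$, and every component of $W$ contains a measured edge. With $M=\diag(n_e/\sigma_e^2)$, the calibrated costs are
\begin{equation}\label{eq:est}
\hat\mu=\arg\min_\nu\ \|\nu-\bar c\|_M^2+\lambda\|\nu-\mu'\|_L^2 .
\end{equation}

\begin{lemma}[Confidence ellipsoid]\label{lem:conf}
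Fix the counts $n$. Let $\chi\ge6(m+\log(1/\delta))$ and $\lambda=\chi/B^2$, and put
\begin{equation}\label{eq:K}
K=K(n)=\Bigl(\frac{M}{2\chi}+\frac{L}{2B^2}\Bigr)^{-1}.
\end{equation}
Then $\|\mu-\hat\mu\|_{K^{-1}}\le1$ with probability at least $1-\delta$. This remains true if each $\bar c_e$ is rounded by at most $\sigma_e/\sqrt{n_e}$.
\end{lemma}

\subsection{Certificates and Their Slack}

Let $P$ be a shortest route for $\hat\mu$, let $z_Q=\one_Q-\one_P$, and fix $\varepsilon\ge0$. The route $P$ is $\varepsilon$-optimal for every $\nu$ with $\|\nu-\hat\mu\|_{K^{-1}}\le r$ exactly when
\[
\mathsf C(r):\qquad r\,\|z_Q\|_K\le z_Q^\top\hat\mu+\varepsilon\quad\text{for all }Q\in\cP .
\]
A \emph{certificate with slack $\alpha\ge1$} is an algorithm that accepts only if $\mathsf C(1)$ holds, and accepts whenever $\mathsf C(\alpha)$ holds. By \eqref{eq:K}, shrinking the ellipsoid by a factor $\alpha$ corresponds to taking $\alpha^2$ times as many samples and dividing $B$ by $\alpha$.

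The edgewise rule replaces $\|z_Q\|_K$ by the sum of the radii $\sqrt{K_{ee}}$ along $P$ and $Q$. For two disjoint routes with $\ell$ edges each and $K=I$, it replaces $\sqrt{2\ell}$ by $2\ell$. Adding a multiple of $\one\one^\top$ to $K$ leaves $\|z_Q\|_K$ unchanged and makes the sum arbitrarily large.

\section{From the Confidence Ellipsoid to a Computable Certificate}\label{sec:cert}

\subsection{Algorithm}

\paragraph{Restricting to competitive routes.}
Ignore the edges that lie on no route. For $e=(u,v)$, define the reduced cost $\rho_e=\hat\mu_e+\mathrm{dist}(s,u)-\mathrm{dist}(s,v)\ge0$, with distances measured by $\hat\mu$. Then $\sum_{e\in Q}\rho_e=z_Q^\top\hat\mu$.

For $D>0$, let $G_D$ have vertices $(v,a)$ with $a\in\{0,\dots,\ell\}$. Each $e=(u,v)$ gives the arcs $(u,a)\to(v,a+\lfloor\ell\rho_e/D\rfloor)$ that stay in this range. The source is $(s,0)$, and all copies of $t$ are merged. For $D=0$, let $G_0$ consist of the edges with $\rho_e=0$. We identify paths in $G_D$ with their images in $G$. Since each rounding loses less than one,
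\begin{equation}\label{eq:budget}
G_D\text{ contains every route with }z_Q^\top\hat\mu\le D,\text{ and only routes with }z_Q^\top\hat\mu\le2D .
\end{equation}

\paragraph{Detours.}
Whenever $v$ is reachable from $u$ in $G_D$, fix an arbitrary $u$--$v$ path $\pi(u,v)$, which is empty if $u=v$. A \emph{detour} from $u$ to $v$ is a path $F$ that is a single arc or a concatenation $\pi(u,w)\pi(w,v)$. Its \emph{deviation} is $d=\one_F-\one_{\pi(u,v)}$. A \emph{chain} is a sequence of nonempty detours that leads from the source to the sink.

\begin{algorithm}[H]
\caption{Detour Certificate}\label{alg:cert}
\begin{algorithmic}[1]
\Require $G$, $\hat\mu$, $P$, $K$, $\varepsilon$, $\alpha$.
\For{each $D\in\{i\rho_e:\ 1\le i\le\ell,\ e\text{ on some route}\}$, working in $G_D$}
\State Make $\pi(s,t)$ a candidate.
\State Find a chain whose deviations $d_1,\dots,d_k$ maximize $\sum_i\|d_i\|_K^2$.
\State Replacing any of its detours by their paths $\pi$ gives routes with $z_Q=\bar z+\frac12\sum_i\pm d_i$, for a fixed $\bar z$. Choose the signs in order, so that each term has nonnegative $K$-inner product with the sum so far. Make this route a candidate.
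\State For every deviation $d$, make a route maximizing $d^\top Kz_Q$ a candidate.
\State Let $Q_D$ be a candidate with the largest $\|z_Q\|_K$.
\If{$\alpha\|z_{Q_D}\|_K>z_{Q_D}^\top\hat\mu+\varepsilon$} \textbf{reject} and output $Q_D$.\EndIf
\EndFor
\State \textbf{accept}.
\end{algorithmic}
\end{algorithm}

There are polynomially many detours, and the maximizations in lines 3 and 5 are longest-path problems in acyclic graphs. The algorithm is therefore deterministic and runs in polynomial time.

\subsection{Performance Analysis}

\begin{theorem}[A certificate with slack $O(\ell^{1/4})$]\label{thm:cert}
For every positive semidefinite $K$, Algorithm~\ref{alg:cert} with $\alpha=\lceil16\ell^{1/4}\rceil$ is a certificate with slack $\alpha$.
\end{theorem}

The slack does not depend on the size of the network, the similarity graph or the measurement pattern. The next result shows that its exponent is the right one. The Exponential Time Hypothesis (ETH) asserts that 3-SAT has no subexponential-time algorithm. Randomized ETH asserts the same for bounded-error algorithms.

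\begin{theorem}[Optimality of the exponent]\label{thm:hard}
Assume ETH and fix $\gamma\in(0,1/4)$. No deterministic polynomial-time certificate has slack $\ell^{1/4-\gamma}$. This holds even for $\hat\mu$ and $K$ given by \eqref{eq:est} and \eqref{eq:K} with the 1-hop similarity.
\end{theorem}

The hard networks have high-degree junctions that tie distant parts of a route together. Two-dimensional geometry prevents this. Let $E(x,h)$ be the set of edges with both endpoints within $h$ undirected steps of the vertex $x$. For $F\subseteq E$, let $L_F(u)$ be the part of $\|u\|_L^2$ that comes from pairs inside $F$.

\begin{assumption}[Street-like network]\label{ass:street}
The similarity is 1-hop, and the vertices have levels that increase by one along every edge. There are known $\kappa,R\ge1$ such that, for all $x\in V$ and integers $h\ge1$,
\[
|E(x,h)|\le\kappa h^2,\qquad (u_e-u_f)^2\le R\,L_{E(x,2h)}(u)\quad\text{for all }e,f\in E(x,h),\ u\in\mathbb R^E .
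\]
\end{assumption}

The first inequality is quadratic growth, and the second bounds local effective resistances.

\begin{theorem}[Street-like networks]\label{thm:street}
Under Assumption~\ref{ass:street}, Algorithm~\ref{alg:cert} is a certificate with slack $\alpha=O(\kappa\sqrt R\log2\ell)$ for every positive multiple of a matrix \eqref{eq:K}. For monotone routes between opposite corners of a square grid, $\alpha=O(\log^{3/2}\ell)$.
\end{theorem}

\begin{remark}[Networks with cycles]
If $G$ has cycles and $\hat\mu\ge0$, run Algorithm~\ref{alg:cert} on the acyclic graph of walks with at most $\ell$ edges, counting edges with multiplicity. The proof of Theorem~\ref{thm:cert} is unchanged, so acceptance implies $\mathsf C(1)$. The algorithm accepts if $\mathsf C(\alpha)$ holds and the ellipsoid of radius $\alpha$ contains only nonnegative costs, because no walk is then cheaper than a simple route inside it.
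\end{remark}

\section{Active Learning in Polynomial Time}\label{sec:active}

Theorem~\ref{thm:hard} concerns one confidence set. A learner might hope to evade it by using another set, or by measuring so that certification becomes easy. We now show that this is impossible.

\subsection{Setup}

A \emph{learner} receives $(G,W,\mu',\sigma^2,B^2,\delta)$ with $\delta\le1/2$, measures edges adaptively, and returns a route after $\tau$ measurements. It is \emph{correct} if, for every $\mu\in\Theta_B$, it returns a route that is not shortest with probability at most $\delta$. It is \emph{efficient} if its running time so far is always polynomial in the input length, the number of measurements taken and the bit length of their integer parts. In particular, it reads observations to finite precision.

Suppose $\mu\in\Theta_B$ has a unique shortest route $P^\star$, with gap $\Delta$ to the next. For $B'\ge B$, call $\nu\in\Theta_{B'}$ an \emph{alternative} if $P^\star$ is not shortest under $\nu$, and define
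\[
T^\star(\mu,B')=\min\Bigl\{\sum_en_e:\ n\in\mathbb R^E_{\ge0},\ \ \sum_e\frac{n_e(\mu_e-\nu_e)^2}{2\sigma_e^2}\ge1\text{ for every alternative }\nu\Bigr\}.
\]
Every correct learner has $\mathbb E\tau\ge T^\star(\mu,B)\log(1/(2.4\delta))$, by the standard change of measure \cite{kcg}. For $x,y\ge0$, we call a correct learner \emph{$(x,y)$-competitive} if there are a constant $C\ge1$ and a polynomial $p$ such that, on all such instances,
\[
\mathbb E\tau\le C\ell^x\,T^\star(\mu,C\ell^yB)\log(1/\delta)+p(m,\sigma_{\max}/\Delta).
\]

\subsection{Algorithm}

The learner certifies a \emph{design} before collecting data with it. The final test is then a single shortest-path computation, so the slack is paid only once.

\begin{algorithm}[H]
\caption{Guess, Design, Verify}\label{alg:learn}
\begin{algorithmic}[1]
\For{$j=\lceil\log_2m\rceil+3,\ \lceil\log_2m\rceil+4,\dots$}
\State Set $\chi=6\lceil m+j+\log_2(1/\delta)\rceil$ and $\lambda=\chi/B^2$.
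\State Measure every edge $\lceil2^j/m\rceil$ times. Let $\tilde\mu$ be the means and $P$ a shortest route for $\tilde\mu$.
\State Use the ellipsoid method to search for $n\in[1,\infty)^E$ with $\sum_en_e\le2^j$ such that the certificate accepts the costs $\tilde\mu$, the matrix $16K(n)$ and $\varepsilon=0$.
\If{the search succeeds}
\State Take $\lceil n_e\rceil$ fresh samples of each edge $e$, and compute $\hat\mu$ from them by \eqref{eq:est}.
\State If $P$ is a shortest route for $\hat\mu-\tilde\mu/4$, \textbf{return} $P$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees and Sample Complexity}

\begin{theorem}[Sample complexity]\label{thm:learn}
Use a certificate with slack $\alpha$ that, on rejection, outputs a route violating $\mathsf C(\alpha)$. Then Algorithm~\ref{alg:learn} is correct, and for a universal constant $C$,
\[
\mathbb E\tau\le C\alpha^2\,T^\star(\mu,13\alpha B)\log(1/\delta)+\mathrm{poly}(m,\alpha,\sigma_{\max}/\Delta).
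\]
It is efficient if the certificate runs in polynomial time.
\end{theorem}

\begin{theorem}[The price of polynomial time]\label{thm:price}
There is a $(0,0)$-competitive learner, and there is an efficient $(\frac12,\frac14)$-competitive learner. Under randomized ETH, no efficient learner is $(x,y)$-competitive with $x<\frac12$ or $y<\frac14$, even for the 1-hop similarity and $\sigma_e\equiv1$.
\end{theorem}

These results have four consequences.
\begin{itemize}
\item \textbf{Two separate losses.} Extra samples do not restore the lost smoothness, and a weaker smoothness benchmark does not remove the sample overhead. Each lower bound holds for every value of the other exponent.
\item \textbf{Comparison with edgewise learning.} With $\Sigma^2=\sum_e\sigma_e^2$, we always have $T^\star\le4\ell\Sigma^2/\Delta^2$ (Appendix~\ref{app:learn}). Our coefficient of $\log(1/\delta)$ is thus $O(\ell^{3/2}\Sigma^2/\Delta^2)$ at worst, against $O(m\ell\Sigma^2/\Delta^2)$ in \cite[Theorem 4]{mpw}. It can fall to zero when the bias is smooth enough.
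\item \textbf{Street grids.} By Theorem~\ref{thm:street}, the sample overhead is $O(\log^3\ell)$ and the inflation of $B$ is $O(\log^{3/2}\ell)$.
\item \textbf{Confidence level.} To dominate the polynomial $p$, the proof takes $\log(1/\delta)$ polynomially large. The smoothness loss already appears at $\delta=1/100$. Under randomized ETH, for every constant $a$, each efficient correct learner has $\mathbb E\tau>\ell^a$ on some instance where one route is shortest throughout $\Theta_B$, so that no measurement is needed.
\end{itemize}

\section{Conclusion}

Calibration makes the errors on different edges depend on each other, and polynomial-time methods can use only part of this information. In the worst case the loss is $\ell^{1/4}$ in confidence radius and $\ell^{1/2}$ in measurements, up to $\ell^{o(1)}$. On street grids it is polylogarithmic.

Our results are theoretical, and we have not optimized the running time or the additive polynomial. The learning guarantees cover acyclic networks only. We do not know whether the loss is polylogarithmic on all planar networks, or whether it is constant on grids.

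\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:conf}}

Before rounding, $\|\bar c-\mu\|_M^2$ is chi-squared with at most $m$ degrees of freedom. By \cite[Lemma 1]{lm}, it is at most $2m+3\log(1/\delta)$ with probability at least $1-\delta$. After rounding it is then at most $2(2m+3\log(1/\delta))+2m\le\chi$. So the objective $\Phi$ in \eqref{eq:est} satisfies $\Phi(\mu)\le2\chi$. Since $\hat\mu$ minimizes this nonnegative quadratic,
\[
\|\mu-\hat\mu\|_{M+\lambda L}^2=\Phi(\mu)-\Phi(\hat\mu)\le2\chi .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:cert}}

Fix $D$ and a route $Q$ of $G_D$, with vertices $v_0,\dots,v_q$, where $q\le\ell$. Put $Z=\|z_{Q_D}\|_K$ and $X=\|z_Q\|_K$.

\medskip\noindent\textbf{Step 1: Decomposition into detours.}
Split $[0,q]$ recursively at midpoints, rounded down, until the intervals have length one. For $I=[a,b]$, let $y_I=\one_{Q[a,b]}-\one_{\pi(v_a,v_b)}$. If $I$ has length one, then $d_I:=y_I$ is the deviation of a single arc. Otherwise $I$ has halves $I',I''$, and $y_I=y_{I'}+y_{I''}+d_I$, where $d_I$ is the deviation of the detour from $v_a$ to $v_b$ through the midpoint. Hence
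\begin{equation}\label{eq:decomp}
z_Q=z_{\pi(s,t)}+\sum_{j=0}^{J}\sum_{I\in\mathcal I_j}d_I,\qquad J=\lceil\log_2\ell\rceil,
\end{equation}
where $\mathcal I_j$ consists of the at most $2^j$ intervals of depth $j$.

\medskip\noindent\textbf{Step 2: Each depth has small total energy.}
The intervals in $\mathcal I_j$ do not overlap. Their detours extend to a chain if we fill the gaps with paths $\pi$, which are detours with deviation zero. By the choice of signs, the candidate in line 4 has squared norm at least a quarter of the maximum in line 3. Therefore
\begin{equation}\label{eq:level}
\sum_{I\in\mathcal I_j}\|d_I\|_K^2\le4Z^2 .
\end{equation}
By Cauchy--Schwarz, $\sum_I\|d_I\|_K\le2Z\sum_{j\le J}2^{j/2}\le10\sqrt\ell\,Z$.

\medskip\noindent\textbf{Step 3: Correlation.}
By line 5, for each $I$ some candidate $Q'$ satisfies $d_I^\top Kz_Q\le d_I^\top Kz_{Q'}\le\|d_I\|_KZ$. Taking the $K$-inner product of \eqref{eq:decomp} with $z_Q$ gives
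\[
X^2\le ZX+10\sqrt\ell\,Z^2 .
\]
If $X>4\ell^{1/4}Z$, the right side is less than $(\frac14+\frac{10}{16})X^2$, a contradiction. Thus $X\le(\alpha/4)Z$.

\medskip\noindent\textbf{Step 4: The certificate.}
The algorithm rejects only with a route that violates $\mathsf C(\alpha)$. Suppose it accepts, and take any $Q\in\cP$. If $\rho_e$ is the largest reduced cost on $Q$, then $\rho_e\le z_Q^\top\hat\mu\le\ell\rho_e$. So some tested $D$ lies in $[z_Q^\top\hat\mu,\,2z_Q^\top\hat\mu]$. By \eqref{eq:budget} and Step 3,
\[
\|z_Q\|_K\le\tfrac\alpha4\|z_{Q_D}\|_K\le\tfrac14(2D+\varepsilon)\le z_Q^\top\hat\mu+\varepsilon .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:hard}}

A \emph{complete 2-CSP} $\Gamma$ has $k$ variables with labels in $\mathbb Z_q$, and a set of allowed label pairs for every pair of variables. Its value $\val(\Gamma)$ is the largest fraction of these constraints that one labeling satisfies. We use the following consequence of \cite[Theorem 1]{dm}.

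\begin{quote}
Under ETH, for each $\gamma\in(0,1)$, no polynomial-time algorithm distinguishes $\val(\Gamma)=1$ from $\val(\Gamma)\le k^{\gamma-1}$.
\end{quote}

The cited theorem has the soundness threshold $2^{(\log k)^{1/2+\rho}}/k$ for any $\rho>0$, which is smaller for $\rho<1/2$ and large $k$. Bounded $k$ can be handled by enumeration, so we may always assume that $k$ exceeds a given constant. The theorem is proved by a reduction from 3-SAT, so under randomized ETH it also excludes bounded-error algorithms.

By adding unused labels, we may assume $q\ge k$. We may also assume that every variable has a label compatible with some label of each other variable, since otherwise $\val(\Gamma)<1$.

\begin{lemma}[Hard networks]\label{lem:hard}
Given such a $\Gamma$ and an integer $\beta\ge1$, one can construct the following in time $\mathrm{poly}(k,q,\beta)$: a connected acyclic network with the 1-hop similarity and $\sigma_e\equiv1$, simulator means $\mu'$, and a bound $B$. All routes have $\ell=2k^2$ edges, and one route $P$ has $z_Q^\top\mu'=1$ for all $Q\ne P$. Moreover, with
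\[
S=\sup\{z_Q^\top u:\ Q\in\cP,\ \|u\|_L\le B\},\qquad T_1=2qk^2(k-1)^2,
\]
\begin{enumerate}
\item[(a)] if $\val(\Gamma)=1$, then $S\ge2$ and $T^\star(\mu',B)\ge T_1$;
\item[(b)] if $\val(\Gamma)\le\eta$ with $\eta\in[1/k,1]$, then $S\le5\sqrt\eta$ and $T^\star(\mu',\beta B)\le96\eta T_1$.
\end{enumerate}
\end{lemma}

To deduce the theorem, take $\beta=1$, $\varepsilon=0$ and $\eta=k^{\gamma-1}$. Let the data be a single observation of one edge, equal to its simulated mean. Then $\hat\mu=\mu'$. Adding a constant to $u$ changes neither $z_Q^\top u$ nor $\|u\|_L$, and can make $u$ vanish on the measured edge. Hence
\[
\max_Q\|z_Q\|_K=\max_Q\sup_{\|u\|_{K^{-1}}\le1}z_Q^\top u=\sqrt2\,S .
\]
In case (a), $\mathsf C(1)$ fails. In case (b), $\mathsf C(r)$ holds for $r=1/(8\sqrt\eta)=k^{(1-\gamma)/2}/8$, which exceeds $\ell^{1/4-\gamma}$ for large $k$. A certificate with slack $\ell^{1/4-\gamma}$ would therefore distinguish the two cases. \qed

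\subsubsection{Proof of Lemma~\ref{lem:hard}}

\noindent\textbf{Step 1: A colored skeleton.}
The colors are $0$ and the $kq$ pairs in $[k]\times\mathbb Z_q$. For each shift $r\in\mathbb Z_q$, build a branch from $s$ to $t$ with $k$ stages in series, separated by junction vertices. The junctions, $s$ and $t$ have color $0$.

Stage $i$ has one parallel track for each label $a$ of variable $i$. The track has one layer for each $j\ne i$. That layer contains a vertex of color $(j,b+r)$ for each label $b$ such that $(a,b)$ is allowed for $(i,j)$. Join consecutive layers of a track completely, and join its first and last layers to the junctions of the stage.

A route in branch $r$ thus chooses a label $a_i$ for every $i$, and a compatible label $b_{ij}$ for every $j\ne i$. It has $k^2$ arcs. Add a separate route $P$ with $k^2$ arcs, all of whose vertices have color $0$. Let $g$ be the number of arcs in this skeleton. Because of the shifts, every color occurs.

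\medskip\noindent\textbf{Step 2: The network.}
Add a hub for each color. Add $\Lambda$ parallel arcs from each skeleton vertex to the hub of its color, and $g$ parallel arcs from each hub $c\ne0$ to hub $0$. Finally, subdivide every arc once. The result $G$ is simple, connected and acyclic. No route meets a hub, so all routes have $\ell=2k^2$ edges. Each edge has exactly one endpoint that is not a subdivision vertex, and we give it the color of that endpoint.

Set $\mu'_e=2$, except on one edge of $P$, where $\mu'_e=1$. Put $U=k(k-1)^2$ and $B^2=2g/U$, so that $T_1=2qkU$. Choose $\Lambda=\mathrm{poly}(k,q,\beta)$ so large that $\xi=5/\sqrt\Lambda$ satisfies
\begin{equation}\label{eq:xi}
B\xi\bigl(4\sqrt{2Ukq}+2\ell\bigr)\le k^{-1/2},\qquad 2\ell\xi\beta B\le\tfrac12 .
\end{equation}

\medskip\noindent\textbf{Step 3: The satisfiable case.}
Let $(a_j)$ satisfy $\Gamma$. In branch $r$, the route $Q_r$ with labels $a_i$ and $b_{ij}=a_j$ visits each of the $k$ colors $(j,a_j+r)$ exactly $k-1$ times. Let $u^r$ equal $\omega=1/(k(k-1))$ on the edges of these colors, and $0$ elsewhere. Note that $\omega^2=1/(kU)$.

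Each visit uses two edges, so $z_{Q_r}^\top u^r=2$. Adjacent edges have different values only at the midpoints of skeleton arcs and of $kg$ arcs between hubs. Hence $\|u^r\|_L^2\le2kg\omega^2=B^2$. Thus $S\ge2$, and each $\mu'-u^r$ is an alternative. The $q$ vectors $u^r$ have disjoint supports, and a feasible allocation puts at least $2/\omega^2=2kU$ on each. This proves (a).

\medskip\noindent\textbf{Step 4: Color counts when the value is small.}
Assume $\val(\Gamma)\le\eta$. For a route $Q\ne P$ and $c\ne0$, let $N_c$ count the vertices of color $c$ on $Q$. Let $a'_j$ be a most frequent label among $(b_{ij})_{i\ne j}$, and let $f_j$ be its frequency. At least $\sum_jf_j$ ordered pairs $(i,j)$ have $(a_i,a'_j)$ allowed.

Give each variable $j$ the label $a_j$ or $a'_j$, independently and with equal probability. This satisfies at least $\frac14\sum_jf_j$ constraints in expectation, so $\sum_jf_j\le2\eta k(k-1)$. The counts of the colors $(j,\cdot)$ sum to $k-1$. Consequently
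\begin{equation}\label{eq:counts}
\sum_{c\ne0}N_c=k(k-1),\qquad\sum_{c\ne0}N_c^2\le(k-1)\sum_jf_j\le2\eta U .
\end{equation}

\medskip\noindent\textbf{Step 5: Smooth vectors are nearly constant on colors.}
Fix an edge $e_c$ at each hub $c$. For $u\in\mathbb R^E$, put $\theta_c=u_{e_c}$. The edges at a hub or skeleton vertex form a similarity clique of size at least $\Lambda$, in which effective resistances are at most $2/\Lambda$. Their values therefore differ by at most $2\|u\|_L/\sqrt\Lambda$. Among the $\Lambda$ arcs from a skeleton vertex to its hub, one has halves whose values differ by at most $\|u\|_L/\sqrt\Lambda$. Hence $|u_e-\theta_c|\le\xi\|u\|_L$ for every edge $e$ of color $c$, and
\begin{equation}\label{eq:proj}
\Bigl|z_Q^\top u-2\sum_{c\ne0}N_c(\theta_c-\theta_0)\Bigr|\le2\ell\xi\|u\|_L .
\end{equation}

\medskip\noindent\textbf{Step 6: Bounding $S$.}
Let $\|u\|_L\le B$. Let $J_c$ be the smallest absolute difference between the two halves of an arc from hub $c$ to hub $0$. Then $g\sum_cJ_c^2\le B^2$ and $|\theta_c-\theta_0|\le J_c+2\xi B$. By \eqref{eq:xi}--\eqref{eq:proj} and Cauchy--Schwarz,
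\[
z_Q^\top u\le2\sqrt{2\eta U}\,B\bigl(g^{-1/2}+2\xi\sqrt{kq}\bigr)+2\ell\xi B\le4\sqrt\eta+k^{-1/2}\le5\sqrt\eta .
\]

\medskip\noindent\textbf{Step 7: Bounding $T^\star$.}
Allocate $\bar n=96\eta U$ to each $e_c$ with $c\ne0$, and $kq\bar n$ to $e_0$. The total is $96\eta T_1$. If $\mu'-u\in\Theta_{\beta B}$ is an alternative, then $z_Q^\top u>1$ for some $Q$. By \eqref{eq:xi}--\eqref{eq:proj}, Cauchy--Schwarz and $1/q\le\eta$,
\[
\frac1{16}<\Bigl(\sum_{c\ne0}N_c\theta_c-k(k-1)\theta_0\Bigr)^2\le\frac{2\eta U+U/q}{\bar n}\sum_en_eu_e^2\le\frac1{32}\sum_en_eu_e^2 .
\]
So the allocation is feasible, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:street}}

We keep the notation of the proof of Theorem~\ref{thm:cert} and replace its Step 3. Rescaling $K$ does not change $X/Z$, so we may assume $A:=K^{-1}=\diag(w)+L$ with $w\ge0$. For $F\subseteq E$, let $A_F(u)=\sum_{e\in F}w_eu_e^2+L_F(u)$.

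\medskip\noindent\textbf{Step 1: Localizing one detour.}
Fix a depth $j$ and let $h=\lceil q/2^j\rceil$. Every $I\in\mathcal I_j$ has length between $h/2$ and $h$. Let $x=x_I$ be the vertex of $G$ at which it starts. Paths with the same endpoints have equally many edges, so $d_I$ sums to zero and is supported in $E(x,h)$.

Fix $u\in\mathbb R^E$. Let $\theta$ be the $w$-weighted mean of $u$ on $E(x,2h)$, or the plain mean if $w$ vanishes there. Let $r_e$ be the larger distance from $x$ to an endpoint of $e$, and define
\[
\varphi_e=\min\{1,\max\{0,2-r_e/h\}\},\qquad\tilde u_e=\varphi_e(u_e-\theta).
\]
Then $d_I^\top u=d_I^\top\tilde u$, and $\sum_ew_e\tilde u_e^2\le\sum_{e\in E(x,2h)}w_eu_e^2$.

Only adjacent pairs inside $E(x,2h)$ contribute to $\|\tilde u\|_L^2$. Degrees are at most $\kappa$, so there are at most $4\kappa^2h^2$ such pairs. Each has $|\varphi_e-\varphi_f|\le1/h$, and Assumption~\ref{ass:street} gives
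\[
(\tilde u_e-\tilde u_f)^2\le2(u_e-u_f)^2+\frac{2(u_f-\theta)^2}{h^2}\le2(u_e-u_f)^2+\frac{2R}{h^2}L_{E(x,4h)}(u).
\]
Thus $\|\tilde u\|_A^2\le10\kappa^2R\,A_{E(x,4h)}(u)$, and
\[
d_I^\top u\le\|d_I\|_K\bigl(10\kappa^2R\,A_{E(x_I,4h)}(u)\bigr)^{1/2}.
\]

\medskip\noindent\textbf{Step 2: Summing over one depth.}
The levels of the vertices $x_I$ are at least $h/2$ apart, so an edge lies in at most $17$ of the sets $E(x_I,4h)$. By Cauchy--Schwarz and \eqref{eq:level},
\[
\sum_{I\in\mathcal I_j}d_I^\top u\le2Z\sqrt{170\kappa^2R}\,\|u\|_A .
\]
As $u$ is arbitrary, $\|\sum_{I\in\mathcal I_j}d_I\|_K\le27\kappa\sqrt R\,Z$. Now \eqref{eq:decomp} gives $X\le(1+27\kappa\sqrt R(J+1))Z$. Step 4 of the earlier proof applies with any $\alpha$ at least four times this factor.

\medskip\noindent\textbf{Step 3: The square grid.}
Direct the edges right and up. Levels exist and $\kappa=O(1)$. Let $F$ be the edge set of the rectangle obtained by intersecting the grid with $x+[-h,h]^2$. Then $E(x,h)\subseteq F\subseteq E(x,2h)$. The rectangle has aspect ratio at most two, so it is a union of two intersecting squares. Its effective resistances are therefore $O(\log\ell)$, by the corresponding bound for square grids \cite{chandra}.

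For a vertex $y$ of the rectangle, let $\bar u_y$ be the mean of $u$ over the edges of $F$ at $y$. Then $\sum_y\sum_{e\in F,\,e\ni y}(u_e-\bar u_y)^2\le L_F(u)$. So $\bar u$ has Dirichlet energy at most $2L_F(u)$, and each $u_e$ is within $\sqrt{L_F(u)}$ of a value of $\bar u$. This gives $R=O(\log\ell)$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Sample means may be rounded as in Lemma~\ref{lem:conf}.

\medskip\noindent\textbf{Step 1: Correctness.}
An accepted design satisfies $4\|z_Q\|_{K(n)}\le z_Q^\top\tilde\mu$ for all $Q$. Rounding the counts up only decreases $K(n)$. Given the guess and the design, Lemma~\ref{lem:conf} shows that, with probability at least $1-\delta2^{-j}$,
\begin{equation}\label{eq:verify}
|z_Q^\top(\mu-\hat\mu)|\le\tfrac14z_Q^\top\tilde\mu\quad\text{for all }Q .
\end{equation}
If this holds and the test in line 7 passes, then $z_Q^\top\mu\ge0$ for all $Q$. Summing over $j$ proves correctness.

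\medskip\noindent\textbf{Step 2: Good guesses.}
Call the guess good if $\|\tilde\mu-\mu\|_\infty\le\Delta/(4\ell)$. By Markov's inequality for the squared errors, this has probability at least $7/8$ once $2^j\ge512m^2\ell^2\sigma_{\max}^2/\Delta^2$. A good guess has $P=P^\star$ and
\begin{equation}\label{eq:good}
\tfrac12z_Q^\top\mu\le z_Q^\top\tilde\mu\le\tfrac32z_Q^\top\mu\quad\text{for all }Q .
\end{equation}
Together with \eqref{eq:verify}, this gives $z_Q^\top\hat\mu\ge(\frac23-\frac14)z_Q^\top\tilde\mu$, so the test passes.

\medskip\noindent\textbf{Step 3: Good designs exist.}
Let $n^\star$ attain $T=T^\star(\mu,13\alpha B)$, and let $n\ge n^\circ:=\one+72\alpha^2\chi n^\star$. For all $u$,
\[
\|u\|_{K(n)^{-1}}^2\ge72\alpha^2\Bigl(\sum_e\frac{n_e^\star u_e^2}{2\sigma_e^2}+\frac{\|u\|_L^2}{(12\alpha B)^2}\Bigr).
\]
If $\|u\|_{K(n)^{-1}}\le8\alpha$, the bracket is less than one. Then $\mu-u$ lies in $\Theta_{13\alpha B}$ and is not an alternative. For a good guess this means $z_Q^\top u\le z_Q^\top\mu$, and hence $8\alpha\|z_Q\|_{K(n)}\le z_Q^\top\mu$. By \eqref{eq:good}, the set
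\[
\mathcal T=\Bigl\{n\ge\one:\ \sum_en_e\le2^j,\ \ 4\alpha\|z_Q\|_{K(n)}\le z_Q^\top\tilde\mu\text{ for all }Q\Bigr\}
\]
contains the cube $n^\circ+[0,1]^E$ as soon as $2^j\ge72\alpha^2\chi T+2m$.

\medskip\noindent\textbf{Step 4: The search finds a design.}
The function $n\mapsto\|z\|_{K(n)}^2=\max_u(2z^\top u-u^\top K(n)^{-1}u)$ is convex, so $\mathcal T$ is convex. Run the ellipsoid method \cite[Chapter 3]{gls} from a ball containing $[0,2^j]^E$.

If the current center violates a linear constraint of $\mathcal T$, cut with that constraint. Otherwise call the certificate, and stop if it accepts. A rejection supplies a route with $4\alpha\|z_Q\|_{K(n)}>z_Q^\top\tilde\mu$, and the gradient of $\|z_Q\|_{K(n)}^2$ separates the center from $\mathcal T$. Give up when the volume falls below one, which takes $\mathrm{poly}(m,j)$ steps. In the situation of Step 3 this cannot happen, so the search succeeds. With a polynomial-time certificate, the whole search takes polynomial time.

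\medskip\noindent\textbf{Step 5: Counting measurements.}
Every alternative $\nu$ has $\|\mu-\nu\|_2^2\ge\Delta^2/(2\ell)$. So $n_e=4\ell\sigma_e^2/\Delta^2$ is feasible, and $T\le4\ell\Sigma^2/\Delta^2$. Using this bound and $j\le2\cdot2^{j/2}$, the conditions in Steps 2 and 3 hold for all $j\ge j_0$, where
\[
2^{j_0}\le O\bigl(\alpha^2T\log(1/\delta)\bigr)+\mathrm{poly}(m,\alpha,\sigma_{\max}/\Delta).
\]
Given the past, each phase $j\ge j_0$ stops with probability at least $3/4$. Phase $j$ takes at most $4\cdot2^j$ measurements. Hence $\mathbb E\tau=O(2^{j_0})$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

For the upper bounds, apply Theorem~\ref{thm:learn} to enumeration of all routes, which has $\alpha=1$, and to Algorithm~\ref{alg:cert}.

\medskip\noindent\textbf{Step 1: A truncated change of measure.}
Let $p_N$ be the probability under $\mu$ that a correct learner returns $P^\star$ within $N$ measurements. Let $n$ be the expected counts of the run truncated at $N$, so that $\sum_en_e\le N$. Under an alternative $\nu$, the same event has probability $p'\le\delta$. The inequality of \cite[Lemma 1]{kcg} gives
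\[
\sum_e\frac{n_e(\mu_e-\nu_e)^2}{2\sigma_e^2}\ge\mathrm{kl}(p_N,p')\ge p_N\log(1/\delta)-\log2,
\]
where $\mathrm{kl}$ is the binary relative entropy. If the right side is positive, dividing $n$ by it gives a feasible allocation. Thus
\begin{equation}\label{eq:trunc}
p_N\log(1/\delta)\le N/T^\star(\mu,B)+\log2 .
\end{equation}

\medskip\noindent\textbf{Step 2: The reduction.}
Suppose an efficient learner is $(x,y)$-competitive, with constant $C$ and polynomial $p$, and that $x<\frac12$ or $y<\frac14$. Choose $\gamma\in(0,1)$ with $2x<1-\gamma$ or $4y<1-\gamma$, and put $\eta=k^{\gamma-1}$. Given $\Gamma$, apply Lemma~\ref{lem:hard} with an integer $\beta\in[C\ell^y,2C\ell^y+1]$. Choose $\delta$ of polynomial bit length with $\log(1/\delta)\ge10+40|p(m,1)|$, and put $N=\frac14T_1\log(1/\delta)$.

Simulate the learner with $\mu=\mu'$ for at most $N$ measurements. This takes polynomial time, since the digits of Gaussian observations that it reads can be generated up to negligible total variation error.

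If $\val(\Gamma)=1$, then \eqref{eq:trunc} gives $p_N\le\frac14+\frac{\log2}{10}<\frac13$.

Suppose instead that $\val(\Gamma)\le\eta$ and $k$ is large. If $2x<1-\gamma$, then
\[
C\ell^xT^\star(\mu',\beta B)\le96C(2k^2)^x\eta\,T_1\le T_1/40 .
\]
If $4y<1-\gamma$, then $\beta S\le5\beta\sqrt\eta<1$. So $\Theta_{\beta B}$ contains no alternative, and $T^\star(\mu',\beta B)=0$. In both cases $\mathbb E\tau\le N/5$, and hence $p_N\ge\frac45-\delta>\frac34$. The simulation therefore distinguishes the two cases, contradicting randomized ETH. \qed

\medskip\noindent\textbf{The claim at fixed confidence.}
Let $\delta=1/100$. Suppose an efficient correct learner has $\mathbb E\tau\le\ell^a$ whenever one route is shortest throughout $\Theta_B$. Take $\beta=1$, $\eta=k^{-1/2}$ and $N=5\ell^a$, and add unused labels until $T_1\ge4N$. If $\val(\Gamma)=1$, then \eqref{eq:trunc} gives $p_N<\frac14$. If $\val(\Gamma)\le\eta$ and $k$ is large, then $S<1$, so $P$ is shortest throughout $\Theta_B$ and $p_N\ge\frac45-\delta$. This again contradicts randomized ETH.

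\end{document}
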